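# Release windows and the value of exclusivity in content bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

A content provider commits to the terms on which platforms may carry its content and then bargains with them one at a time over lump-sum fees. We study stationary equilibria with patient firms when wider distribution raises industry profit, a platform's carriage never benefits its rivals, and platforms are substitutes in generating advertising revenue. We find in closed form the highest payoff obtainable from any order-dependent scheme of irrevocable full or partial licenses. The formula holds for two platforms, and for any number of platforms under a proportionality condition on business stealing and a gains-from-trade condition. Exclusivity pays if and only if a weighted sum of the platforms' bargaining powers exceeds one. The highest payoff is then approached, in every such equilibrium, by a policy that imposes a release window on the last platform to sign. In the model of Abreu and Manea (2024), windows strictly outperform their optimal exclusion commitment whenever there are at least three buyers and the two highest valuations differ.

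## 1. Introduction

Exclusivity in media markets is often temporary. A movie reaches one service in its first pay-TV window and other services later. A series may appear on one platform the day after broadcast and on another a year afterwards. A content provider thus decides both who is excluded and for how long.

Yoon (2025) studies exclusivity as a bargaining strategy. In his Hotelling model with two providers and two platforms, an exclusive contract lets a provider threaten to replace one platform with the other. He finds that weak providers choose exclusivity, and that with equal bargaining power they do so however much advertising revenue they lose. In that analysis the disagreement outcomes are postulated, and exclusivity is all or nothing. Two questions follow. What is exclusivity worth when every threat must be credible in an explicit bargaining game? And what is the best form of exclusivity?

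To answer them, we let a provider commit to a *licensing policy*. A policy specifies, after every sequence of signatures, which platforms may sign next and which irrevocable licenses they may obtain. It may also commit the provider to incur costs. It cannot specify fees, which are determined by sequential bargaining. We consider stationary equilibria as firms become patient. We assume that wider distribution raises industry profit, so that exclusion serves only to improve the provider's bargaining position. We also assume that a platform's carriage never benefits its rivals and that platforms are substitutes in generating advertising revenue. With three or more platforms, we add a gains-from-trade condition.

We first solve the provider's problem when there are two platforms, or when the harm that a license does to each rival is proportional to its contribution to industry profit. Let $m_k$ be the contribution of platform $k$ to industry profit, $s_k$ the bilateral surplus from its license, and $\mu_k$ its bargaining power. Take as a benchmark the maximal industry profit less what each platform earns when it alone lacks the content. The provider's highest payoff falls short of this benchmark by exactly

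$$\min_{d\ge 0}\left\{d+\sum_k \mu_k s_k\left(1-\frac{d}{m_k}\right)^{+}\right\}.$$

Exclusivity pays if and only if $\sum_k\mu_ks_k/m_k>1$. The provider should then serve all platforms but the last in full. If platform $k$ is last, it loses the fraction $\min\{1,d/m_k\}$ of the content, so more valuable platforms face shorter windows. The policy also charges the provider a cost if it changes the planned last signer. This cost is not incurred in the limit, and it is unnecessary when the platforms serve separate markets.

We next drop proportionality. Exclusivity still pays whenever the platforms' bargaining powers sum to more than one, but the formula can fail. It is restored, with $m_k$ in place of $s_k$, if fees are indexed to the platforms' profits and the platforms are substitutes in industry profit.

We then compare market structures. In Yoon's model, with each provider taking the other's licenses as given, we find the bargaining power above which non-exclusive provision is an equilibrium. This threshold has the comparative statics that he reports. However, when the two contents are substitutes, it is lower for competing providers than for a monopolist selling both as a package. We also show that vertical integration weakly shortens the optimal windows when our assumptions hold before and after the merger.

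The closest work is Abreu and Manea (2024). Their seller bargains sequentially with buyers who have additive valuations and impose no externalities. They show that, among commitments that exclude buyers outright, an optimal one excludes a single buyer without naming it in advance. We use their bargaining protocol. We also build on two of their ideas: a buyer's payoff depends on what it would get if passed over, and the seller is indifferent among the trades that it makes with positive probability. The new elements here are partial licenses, non-additive revenue and downstream competition, together with a bound that covers all policies and a policy that approaches it.

That scarcity can raise license fees or improve a bargaining position is familiar from Katz and Shapiro (1986), Marx and Shaffer (2010), and the threat of replacement of Ho and Lee (2019). Armstrong (1999) and Stennek (2014) study all-or-nothing exclusivity in pay TV. Segal (1999) analyzes contracting with externalities when the principal makes the offers, and Münster and Reisinger (2026) analyze the choice of a negotiation sequence. Windows have been studied as a versioning device by Calzada and Valletti (2012), and in a Hotelling model with multi-homing and Nash bargaining by Chiang and Jhang-Li (2015). In our model they reduce industry profit and serve only to make replacement credible. Yuan (2025) estimates that exclusive contracts benefit studios with weak bargaining power.

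Section 2 presents the model and Section 3 derives the optimal policy. Section 4 considers general downstream competition, Section 5 compares market structures, and Section 6 discusses the limits of the analysis.

## 2. The model

There is one content provider and a set $N=\{1,\dots,n\}$ of platforms, with $n\ge2$. The licenses of any other provider are held fixed. We write $S+k$ and $S-k$ for $S\cup\{k\}$ and $S\setminus\{k\}$.

### 2-1. The downstream market: profits from content

When the platforms in $S$ carry the content, platform $k$ earns $\pi_k(S)$ before fees and the provider earns advertising revenue $u(S)$. Industry profit is $W(S)=u(S)+\sum_{k\in N}\pi_k(S)$. Define

$$\phi_k=\pi_k(N-k),\qquad \Delta_k=u(N)-u(N-k),$$

$$s_k=\Delta_k+\pi_k(N)-\phi_k,\qquad m_k=W(N)-W(N-k).$$

We make the following assumptions.

- **(A1)** $\pi_k(S+j)\le\pi_k(S)$ for all $S$ and all $j\ne k$.
- **(A2)** $W$ is strictly increasing with respect to set inclusion.
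- **(A3)** $u(N)-u(S)\ge\sum_{k\notin S}\Delta_k$ for all $S$.
- **(A4)** If $n\ge3$, then $\pi_k(N)+\Delta_k\ge\pi_k(\emptyset)$ for all $k$.

By (A1) and (A2), $s_k\ge m_k>0$. Assumption (A3) holds whenever $u$ is submodular. Assumption (A4) says that a platform's marginal advertising revenue covers any loss that it suffers from industry-wide distribution. Yoon's two-platform model satisfies (A1) and (A3), and it satisfies (A2) when advertising revenue is large enough.

We say that *harm is proportional* if there are constants $\kappa_j$, $a_j$ and $\theta_j\ge0$ such that

$$\pi_j(S)=\kappa_j+a_j\mathbf 1\{j\in S\}-\theta_jW(S)\quad\text{for all } j \text{ and } S.\tag{1}$$

Writing $\theta(S)=\sum_{j\in S}\theta_j$, we then have

$$s_k=(1+\theta(N-k))m_k,\qquad a_k+\Delta_k=s_k+\theta_km_k>0.$$

One example is *separate markets*, where every $\theta_j$ is zero, as with the local cable operators of Chipty and Snyder (1999). If also $u=0$, we obtain the payoffs of Abreu and Manea (2024). Another example is business stealing in proportion to size. Let the platforms have positive audience shares $q_j$ summing to one, let $q(S)=\sum_{j\in S}q_j$, and set

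$$u(S)=rq(S),\qquad \pi_j(S)=aq_j\big(\mathbf 1\{j\in S\}-\eta q(S)\big),$$

where $a,r>0$ and $\eta\in[0,1]$. This example satisfies (1) and (A1)–(A4).

### 2-2. The upstream market: policies and bargaining

A *license* is a measurable subset of $[0,1]$. A point $\omega\in[0,1]$ may represent a stage in the commercial life of a title, an item in a catalog, or the outcome of a lottery drawn after the negotiations. Profits are additive across these points. Given the licenses, a uniform draw of $\omega$ determines a random set of carrying platforms. We call a distribution over such sets an *allocation*, and we extend $u$, $\pi_k$ and $W$ to allocations by taking expectations.

The license $[\tau,1]$ has a *window* of length $\tau$. Thus $\tau=0$ is a full license and $\tau=1$ is outright exclusion.

A *policy* is a finite rooted tree. Each edge $e$ specifies a platform $i(e)$, a license for that platform, and a cost $c(e)\ge0$ that the provider incurs when the license is signed. No platform appears twice on a path, and licenses are irrevocable. At node $h$, let $S(h)$ be the set of platforms that have signed and $y(h)$ the allocation generated by their licenses.

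Caps on the number of licensees and order-dependent windows are policies. A platform may have several edges at a node, so a policy can also leave the exclusivity terms to negotiation. *Non-exclusive provision* is the policy under which all platforms may sign full licenses in any order at no cost.

Bargaining starts at the root. In each period, the provider approaches at most one platform $k$ that has an edge at the current node. The provider is the proposer with probability $\lambda_k\in(0,1)$, and the platform with probability $\mu_k=1-\lambda_k$. The proposer names one of $k$'s edges and a lump-sum fee of either sign. If the responder accepts, the fee and the cost are paid and play moves along that edge. Each firm then receives $1-\delta$ times its profit at the current allocation. Firms discount by $\delta$, and all moves are observed.

An *equilibrium* is a subgame perfect equilibrium in which behavior depends only on the current node and on the moves within the current period.

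### 2-3. Limit equilibria

Fix a policy and a sequence of equilibria with $\delta\to1$. An edge is *active* if it is signed with positive probability when play is at its initial node. We pass to a subsequence along which the set of active edges is constant and the following quantities converge at every node $h$:

- the continuation payoffs $V(h)$ of the provider and $U_k(h)$ of the platforms, excluding past fees and costs;
- the expected discounted allocation $x(h)$ and the expected discounted future cost $C(h)$;
- the per-period probability $p_e$ that edge $e$ is signed.

We call the result a *limit equilibrium*, and these symbols denote the limits. An active edge may have $p_e=0$. Every sequence of equilibria has such a subsequence, so a payoff bound for all limit equilibria holds approximately in all equilibria when $\delta$ is near one.

For $k\notin S(h)$, define

$$\nu_k(h)=\pi_k(y(h))+\frac{\mu_k}{\lambda_k}\big(V(h)-u(y(h))\big).$$

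This is the payoff that $k$ would have if the provider's payoff came from a Nash bargain with $k$ alone. Appendix A proves the following.

**Lemma 1.** *Every policy has an equilibrium for every $\delta\in(0,1)$, and equilibrium payoffs are bounded uniformly in $\delta$. In a limit equilibrium, the following hold at every node $h$.*

*(a) $V(h)\ge u(y(h))$, $U_j(h)=\pi_j(x(h))$ for $j\in S(h)$, and $V(h)+\sum_{k\in N}U_k(h)=W(x(h))-C(h)$.*

*(b) If an edge $e$ of platform $i$ leads from $h$ to $h_e$, then $V(h)+U_i(h)\ge V(h_e)+U_i(h_e)-c(e)$, with equality if $e$ is active.*

*(c) For $k\notin S(h)$, $U_k(h)$ is a convex combination of $\nu_k(h)$ and the payoffs $U_k(h_e)$ after active edges of other platforms. If one of those edges has $p_e>0$, the weight on $\nu_k(h)$ is zero.*

*(d) If $V(h)>u(y(h))$, then $\sum_ep_e=1$ and $x(h)=\sum_ep_ex(h_e)$, where the sums are over the edges at $h$.*

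## 3. Optimal exclusivity

Suppose that platform $k$ signs last with window $\tau_k$ and that all other platforms have full licenses. Denote the resulting allocation by $x^k$. The surplus in the last negotiation is $(1-\tau_k)s_k$, and Nash bargaining gives the platform

$$\rho_k=\phi_k+\mu_k(1-\tau_k)s_k.$$

We will repeatedly use the identity

$$\pi_k(N)+\Delta_k-\rho_k=\lambda_k(1-\tau_k)s_k+\tau_ks_k>0.\tag{2}$$

For $d\ge0$, let $\tau_k(d)=\min\{1,d/m_k\}$. This is the longest window for $k$ that costs the industry at most $d$. Let $\rho_k(d)$ be the corresponding payoff, and define

$$F(d)=W(N)-d-\sum_{k\in N}\rho_k(d).\tag{3}$$

### 3-1. A preliminary example

An example previews the argument. Let $u=0$ and $\lambda_k=1/2$, and let three platforms in separate markets value the content at 4, 3 and 1. Non-exclusive provision yields the provider 4. By the formula of Abreu and Manea (2024), quoted in Section 3-4, a commitment to sell only two licenses also yields 4. Excluding the first platform is too expensive to be an effective threat.

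Now let the last signer face a window of $1/4$, $1/3$ or $1$, according as it is the first, second or third platform. Every order of signatures destroys one unit of profit, so the provider is willing to leave any platform for last. Each platform is then held to what it would get by signing last, namely $3/2$, $1$ and $0$. The provider receives $7-5/2=9/2=F(1)$.

### 3-2. An upper bound for all policies

Assume (A1)–(A3), and that $n=2$ or harm is proportional. Fix a policy and a limit equilibrium, and let $V_0$ be the provider's payoff at the root. We will find a number $d$ with $V_0\le F(d)$.

Let $H$ be the set of nodes with $S(h)\ne N$ that can be reached from the root along active edges. Let $d$ be the smallest non-negative number such that

$$W(x(h))\ge W(N)-d\quad\text{and}\quad\nu_k(h)\ge\rho_k(d)\qquad\text{for all } h\in H,\ k\notin S(h).\tag{4}$$

Such a number exists, because $\nu_k(h)\ge\pi_k(y(h))\ge\phi_k$ by Lemma 1(a) and (A1). In this subsection, $\tau_k$ and $\rho_k$ are evaluated at this $d$. Lemma 1(c) and backward induction give $U_k(h)\ge\rho_k$ for all $h\in H$ and $k\notin S(h)$.

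For $h\in H$ and $j\in S(h)$, let $h^j\in H$ be the node on the path to $h$ that is reached when $j$ signs. Adding the equalities in Lemma 1(b) along this path gives

$$V_0\le V(h)+\sum_{j\in S(h)}\big(\pi_j(x(h^j))-\rho_j\big).\tag{5}$$

**[Case 1]** When $W(x(h))=W(N)-d$ for some $h\in H$:

By (A2), this case includes $d=0$. We claim that $\pi_j(x(h^j))\le\pi_j(x(h))$ for $j\in S(h)$. If $n=2$, this holds because $h^j=h$. If harm is proportional, it follows from (1), since $j$'s license is fixed and $W(x(h^j))\ge W(x(h))$ by (4). Therefore (5) and Lemma 1(a) give

$$V_0\le W(x(h))-\sum_{k\notin S(h)}U_k(h)-\sum_{j\in S(h)}\rho_j\le F(d).$$

**[Case 2]** When $W(x(h))>W(N)-d$ for all $h\in H$:

Here $d>0$. Since $d$ cannot be reduced, there are $h\in H$ and $k\notin S(h)$ with $\nu_k(h)=\rho_k$ and $d\le m_k$. Thus $\tau_km_k=d$. Write $S=S(h)$ and $y=y(h)$. Since $\pi_k(y)\ge\phi_k$, the definition of $\nu_k$ implies

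$$V(h)\le u(y)+\lambda_k(1-\tau_k)s_k.\tag{6}$$

(2-1) When harm is proportional or $S$ is empty:

Let $z_j$ be the measure of $j$'s license at $h$, with $z_j=0$ for $j\notin S$. Taking expectations in (A3) gives

$$u(y)\le u(N)-\sum_{j\in N}(1-z_j)\Delta_j.$$

For $j\in S$, (1) and (4) give

$$\pi_j(x(h^j))\le\pi_j(N)-(1-z_j)a_j+\theta_jd.$$

Substitute these inequalities and (6) into (5), and use $a_j+\Delta_j>0$. With the convention $\theta(\emptyset)=0$, we get

$$\begin{aligned}
V_0&\le u(N)-\sum_{j\notin S}\Delta_j+\sum_{j\in S}\big(\pi_j(N)-\rho_j\big)+\theta(S)d+\lambda_k(1-\tau_k)s_k\\
&=F(d)+(1+\theta(S))d-\sum_{j\notin S}\big(\pi_j(N)+\Delta_j-\rho_j\big)+\lambda_k(1-\tau_k)s_k\\
&\le F(d)+(1+\theta(S))d-\tau_ks_k,
\end{aligned}$$

where the last step uses (2). Since $\tau_ks_k=ds_k/m_k\ge(1+\theta(S))d$, we obtain $V_0\le F(d)$.

(2-2) When $n=2$ and $S=\{i\}$:

Only $k$ can sign, so $U_k(h)=\nu_k(h)=\rho_k$. Let $x=x(h)$ and $C=C(h)$. By Lemma 1(a), $V(h)+U_k(h)=u(x)+\pi_k(x)-C$. Eliminating $V(h)$ gives $\rho_k=\psi(x)-\mu_kC$, where $\psi(x)$ is the expectation under $x$ of

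$$\psi(Q)=\lambda_k\pi_k(Q-k)+\mu_k\big(\pi_k(Q)+u(Q)-u(Q-k)\big).$$

For each of the four sets $Q\subseteq N$,

$$\psi(Q)\ge\phi_k+\mu_ks_k\left(1-\frac{W(N)-W(Q)}{m_k}\right).$$

Equality holds for $Q=N$ and $Q=\{i\}$. For $Q=\{k\}$, (A1) and (A3) give $\psi(Q)\ge\psi(N)$, while the right side is at most $\psi(N)$ by (A2). For $Q=\emptyset$, (A1) gives $\psi(Q)\ge\phi_k$, while the right side is at most $\phi_k$ by (A2).

Taking expectations and using $\rho_k=\phi_k+\mu_ks_k(1-d/m_k)$, we find

$$d\le W(N)-W(x)+\frac{m_k}{s_k}C\le W(N)-W(x)+C.$$

Hence (5) gives $V_0\le W(x)-C-\rho_k-\rho_i\le F(d)$.

These cases are exhaustive, and we have proved:

**Proposition 1.** *Assume (A1)–(A3), and that $n=2$ or harm is proportional. Under any policy and in any limit equilibrium, the provider's payoff is at most $\max_{d\ge0}F(d)$.*

A threat affects fees only if the provider is willing to carry it out. Its payoff can therefore be evaluated along the path to its harshest threat, even when that path has vanishing probability.

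### 3-3. Standby policies

In this subsection we assume (A1)–(A4) but not proportionality. Choose a platform $b$, called the *standby*, and windows $\tau_1,\dots,\tau_n\in(0,1]$. For $k\ne b$, let $T_k=u+\pi_k+\pi_b$, and suppose that

$$T_k(x^k)\ge T_k(x^b)\quad\text{for all } k\ne b.\tag{7}$$

Fix $\varepsilon$ with $0<\varepsilon<\min_j\mu_j\tau_js_j$. The *standby policy* has three rules.

(i) The first $n-1$ signers receive full licenses. The last signer $k$ receives the license $[\tau_k,1]$.

(ii) The standby may sign only after at least $n-2$ other platforms have signed. The other platforms may sign at any time.

(iii) If the standby signs ahead of a platform $k$, the provider incurs the cost $c_k=T_k(x^k)-T_k(x^b)+\varepsilon$. There are no other costs.

Let $\hat\rho_b=\rho_b$ and $\hat\rho_k=\rho_k+\varepsilon$ for $k\ne b$. Consider a node $h$ at which the set $R=N\setminus S(h)$ of remaining platforms contains $b$. We show by induction on $|R|$ that, in any limit equilibrium, $x(h)=x^b$, $U_k(h)=\hat\rho_k$ for all $k\in R$, and $V(h)$ equals

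$$V^\circ(R)=u(x^b)+\sum_{j\in R}\big(\pi_j(x^b)-\hat\rho_j\big).$$

**[Step 1]** The last negotiation:

Suppose that only platform $k$ remains, whether or not $k=b$. Lemma 1(c) gives $U_k(h)=\nu_k(h)$, and Lemma 1(b) then gives $V(h)-u(N-k)\ge\lambda_k(1-\tau_k)s_k$. If $\tau_k<1$, Lemma 1(d) shows that the license is signed without delay, so equality holds. If $\tau_k=1$, signing changes nothing and equality follows from Lemma 1(a). In both cases,

$$x(h)=x^k,\qquad U_k(h)=\rho_k,\qquad V(h)=u(x^k)+\pi_k(x^k)-\rho_k.$$

In particular, the claim holds for $R=\{b\}$.

**[Step 2]** Three inequalities:

Now let $|R|\ge2$ and $S=S(h)$. By (A3), $u(x^b)-u(S)\ge\sum_{j\in R-b}\Delta_j+(1-\tau_b)\Delta_b$. By (A1), $\pi_j(x^b)\ge\pi_j(N)$ for $j\ne b$. Also, $\pi_b(x^b)+(1-\tau_b)\Delta_b-\rho_b=\lambda_b(1-\tau_b)s_b$. Together with (2), these give

$$V^\circ(R)-u(S)\ge\sum_{j\in R}\lambda_j(1-\tau_j)s_j+\sum_{j\in R-b}(\tau_js_j-\varepsilon)>0.\tag{8}$$

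If $V(h)\ge V^\circ(R)$, then (8) and $\pi_k(S)\ge\phi_k$ give $\nu_b(h)>\rho_b$. For $k\in R-b$, they give $\nu_k(h)\ge\rho_k+(\mu_k/\lambda_k)(\tau_ks_k-\varepsilon)>\rho_k+\varepsilon$. Thus

$$V(h)\ge V^\circ(R)\quad\text{implies}\quad\nu_k(h)>\hat\rho_k\text{ for all } k\in R.\tag{9}$$

Finally, for each platform $k$ that may sign at $h$, Lemma 1(b) reads

$$V(h)+U_k(h)\ge V^\circ(R)+\hat\rho_k,\quad\text{with equality if } k\text{'s edge is active}.\tag{10}$$

For $k\ne b$ this uses the induction hypothesis. For $k=b$ it uses Step 1 and rule (iii).

**[Step 3]** Absence of delay:

Suppose that $V(h)=u(S)$, and let $k$ be any platform that may sign. Then $\nu_k(h)=\pi_k(S)$, and (8) and (10) imply $U_k(h)>\hat\rho_k$. If another platform signs, $k$ gets at most $\hat\rho_k$. Lemma 1(c) therefore requires $U_k(h)\le\pi_k(S)$, and (10) gives

$$u(S)+\pi_k(S)\ge V^\circ(R)+\hat\rho_k.\tag{11}$$

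If $R=\{k,b\}$, both platforms may sign. Adding their inequalities (11) and using $V^\circ(R)>u(S)$ gives $T_k(S)>T_k(x^b)$. This is impossible, because (A1) and (A2) imply $T_k(x^b)-T_k(S)\ge W(x^b)-W(S)>0$.

If $|R|\ge3$, take $k\in R-b$. By (8), (2), (A4) and (A1),

$$V^\circ(R)-u(S)>\pi_k(N)+\Delta_k-\hat\rho_k\ge\pi_k(S)-\hat\rho_k,$$

which contradicts (11). Hence $V(h)>u(S)$, and the limit signing probabilities sum to one by Lemma 1(d).

**[Step 4]** When $R=\{k,b\}$:

Suppose that $b$ signs with positive limit probability. Then $U_k(h)=\rho_k$ by Lemma 1(c), so (10) gives $V(h)\ge V^\circ(R)+\varepsilon$. Equality in (10) for $b$ now gives $U_b(h)\le\rho_b-\varepsilon$. But Lemma 1(c) and (9) give $U_b(h)\ge\rho_b$, a contradiction.

Thus $k$ signs with limit probability one, $x(h)=x^b$, and $U_b(h)=\rho_b$. By (10) for $b$, we have $V(h)\ge V^\circ(R)$. Equality in (10) for $k$, together with (9), gives $U_k(h)\le\hat\rho_k<\nu_k(h)$. By Lemma 1(c), the edge of $b$ must then be active. So (10) is an equality for both platforms, which yields $V(h)=V^\circ(R)$ and $U_k(h)=\hat\rho_k$.

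**[Step 5]** When $|R|\ge3$:

By the induction hypothesis, each $j\in R$ gets $\hat\rho_j$ after another platform signs. Some platform $i$ signs with positive limit probability, so Lemma 1(c) gives $U_j(h)=\hat\rho_j$ for all $j\in R-i$. At least one platform in $R-i$ may sign, so (10) gives $V(h)\ge V^\circ(R)$. Then $U_i(h)\ge\hat\rho_i$ by (9) and Lemma 1(c). Equality in (10) for $i$ forces $V(h)=V^\circ(R)$ and $U_i(h)=\hat\rho_i$. Lemma 1(d) gives $x(h)=x^b$, which completes the induction.

The same steps apply to non-exclusive provision, with all windows and $\varepsilon$ set to zero, $x^b$ replaced by $N$, and $R$ any non-empty set. Inequality (8) becomes $V^\circ(R)-u(S)\ge\sum_{j\in R}\lambda_js_j$, which again implies (9) for $|R|\ge2$. Step 3 holds with $b$ denoting any member of $R$. Step 5 now covers $|R|=2$ as well, because a platform that is passed over always gets $\hat\rho_j$. We have proved:

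**Proposition 2.** *Assume (A1)–(A4). The following hold in every limit equilibrium.*

*(i) Under non-exclusive provision, all platforms carry the content and the provider receives $F(0)$.*

*(ii) Under a standby policy satisfying (7), the allocation is $x^b$, the standby receives $\rho_b$, and every other platform $k$ receives $\rho_k+\varepsilon$. The provider receives*

$$W(N)-\tau_bm_b-\sum_{k\in N}\rho_k-(n-1)\varepsilon.$$

The fees in part (i) are the Nash-in-Nash fees of Horn and Wolinsky (1988), for which Collard-Wexler *et al.* (2019) give a different foundation. In part (ii), the provider turns to the standby ahead of $k$ with positive but vanishing probability. This is the threat of replacement, now arising as equilibrium behavior.

### 3-4. The optimal policy

Label the platforms so that $m_1\ge\dots\ge m_n$, and define

$$w_k=\frac{\mu_ks_k}{m_k}.$$

The function $F$ is concave and piecewise linear, with right derivative $\sum_{k:\,m_k>d}w_k-1$. Its smallest maximizer is therefore

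$$d^*=\min\Big\{d\ge0:\sum_{k:\,m_k>d}w_k\le1\Big\}.\tag{12}$$

If $\sum_kw_k\le1$, then $d^*=0$. Otherwise $d^*=m_\ell$, where $\ell$ is the first index with $w_1+\dots+w_\ell>1$.

In the latter case, choose any standby $b$ with $m_b\ge d^*$ and use the windows $\tau_k(d^*)$. For $k\ne b$, let $\gamma_k=1$ if $n=2$, and $\gamma_k=1+\theta(N-k-b)$ if harm is proportional. Removing $k$ from $N$ lowers $T_k$ by $\gamma_km_k$, and removing $b$ lowers it by $\gamma_km_b$. Hence

$$T_k(x^k)-T_k(x^b)=\gamma_k\big(d^*-\min\{d^*,m_k\}\big)\ge0,$$

so (7) holds. Propositions 1 and 2 now give our main result.

**Theorem 1.** *Assume (A1)–(A4), and that $n=2$ or harm is proportional. The supremum of the provider's payoff over all policies and all limit equilibria is*

$$V^*=W(N)-\sum_{k\in N}\phi_k-\min_{d\ge0}\left\{d+\sum_{k\in N}\mu_ks_k\left(1-\frac d{m_k}\right)^{+}\right\}.$$

*(i) When $\sum_kw_k\le1$: non-exclusive provision yields $V^*$ in every limit equilibrium.*

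*(ii) When $\sum_kw_k>1$: non-exclusive provision yields less than $V^*$. Let $\ell$ be the first index with $w_1+\dots+w_\ell>1$. For any $b$ with $m_b\ge m_\ell$ and any sufficiently small $\varepsilon>0$, the standby policy with windows $\tau_k=\min\{1,m_\ell/m_k\}$ yields $V^*-(n-1)\varepsilon$ in every limit equilibrium.*

Only one platform signs last, so the industry bears the loss $d$ once. Every platform could be last, so every platform's rent falls. The provider lengthens the windows until the marginal reduction in rents no longer exceeds one.

The provider's payoff does not depend on which of the admissible platforms is the standby. If $b=\ell$, one platform is excluded outright and the shorter windows remain threats. If $m_b>m_\ell$, the outcome is timed exclusivity.

Formula (12) also gives the effect of bargaining power.

**Corollary 1.** *Under the assumptions of Theorem 1, the windows $\tau_k(d^*)$ weakly lengthen when any $\lambda_j$ falls. With separate markets and a common $\lambda$, some policy improves on non-exclusive provision if and only if $\lambda<1-1/n$. With two platforms and $\lambda_1=\lambda_2=1/2$, some policy does so if and only if $s_k>m_k$ for some $k$.*

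The last statement is the counterpart of Corollary 2 in Yoon (2025). At equal bargaining power, any business stealing between the two licensees makes some exclusivity profitable, whatever the advertising revenue.

With separate markets, the costs in rule (iii) can be dispensed with. Keep $\tau_b=d^*/m_b$, and set $\tau_k=\min\{1,(d^*+\varepsilon)/m_k\}$ for $k\ne b$. If $m_k<d^*+\varepsilon$ and the standby signs ahead of $k$, give the standby a window that brings industry profit down to $W(N)-d^*-\varepsilon$. This is feasible for small $\varepsilon$, since (A3) gives $W(N-k-b)\le W(N)-m_k-m_b$. Whenever the standby overtakes a platform $k$, that platform still receives $\rho_k$, and $T_k$ equals $T_k(x^b)-\varepsilon$. Steps 2–5 use no other property of that branch. Thus windows alone approach $V^*$.

We can now compare windows with outright exclusion. Let $u=0$, $\pi_k(S)=a_k\mathbf 1\{k\in S\}$ with $a_1\ge\dots\ge a_n>0$, and $\lambda_k=1/2$. Abreu and Manea (2024) show that their optimal exclusion commitment, which limits sales to $n-1$ buyers, has the limit payoff

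$$\max_{l\le n}\left[\frac{a_1+\dots+a_{l-1}}2+a_{l+1}+\dots+a_n\right].$$

For $n\ge3$, Theorem 1 gives $\ell=3$ and $V^*=F(a_3)$. This exceeds the bracket by $(a_1-a_2)/2$ for $l=1$, by $a_2/2$ for $l=2$, and by at least $a_l$ for $l\ge3$. Therefore:

**Corollary 2.** *In this model with $n\ge3$,*

$$V^*=\frac{a_1+a_2}2+a_3+\dots+a_n,$$

*and $V^*$ is approached by policies without costs. If $a_1>a_2$, it strictly exceeds the payoff from the optimal exclusion commitment of Abreu and Manea (2024).*

## 4. General downstream competition

### 4-1. Lump-sum fees

We now allow any profits that satisfy (A1)–(A4). Fix a standby $b$ and a small $d>0$, and set $\tau_b=d/m_b$ and $\tau_k=d/s_k$ for $k\ne b$. By (A1),

$$T_k(N)-T_k(N-k)\le s_k\quad\text{and}\quad T_k(N)-T_k(N-b)\ge m_b.$$

Hence $T_k(x^k)\ge T_k(N)-d\ge T_k(x^b)$, and (7) holds. By Proposition 2, the provider's gain over non-exclusive provision is

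$$\sum_k\mu_k\tau_ks_k-d-(n-1)\varepsilon\ge\Big(\sum_k\mu_k-1\Big)d-(n-1)\varepsilon.$$

Taking $\varepsilon$ small, we obtain:

**Theorem 2.** *Assume (A1)–(A4). If $\sum_k\mu_k>1$, some standby policy gives the provider strictly more than non-exclusive provision in every limit equilibrium.*

By Theorem 1, the threshold of one is exact for separate markets.

The formula for $V^*$, however, does not extend to all profits. Let $n=3$, $u=0$ and $\lambda_k=1/2$. Let each platform gain 1 from the content, and let carriage by platform 3 cost each of its rivals $1/4$. Assumptions (A1)–(A4) hold, and $\max_dF(d)=2$. Yet the standby $b=3$ and the windows $(3/4,3/4,1)$ satisfy (7) and yield $9/4-2\varepsilon$. Here the first signer cares about who is last, and its fee is sunk when that is decided.

### 4-2. Indexed fees

This difficulty disappears if signers are insured against later developments. We say that fees are *indexed* if a platform, once it has signed, remits its profit to the provider in every period. The parties then bargain over an up-front payment, as when the provider keeps the subscription revenue and pays for distribution. Appendix B proves the following.

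**Theorem 3.** *Suppose that fees are indexed. Assume (A1), (A2), and $W(N)-W(S)\ge\sum_{k\notin S}m_k$ for all $S$. For any $n\ge2$, the supremum of the provider's payoff over all policies and all limit equilibria is*

$$W(N)-\sum_{k\in N}\phi_k-\min_{d\ge0}\Big\{d+\sum_{k\in N}\mu_k(m_k-d)^+\Big\}.$$

*Non-exclusive provision attains it if and only if $\sum_k\mu_k\le1$. Otherwise, standby policies with suitably adjusted costs approach it in every limit equilibrium.*

## 5. Comparison across market structures

This section returns to lump-sum fees.

### 5-1. Upstream competition

In Yoon's (2025) model, two platforms compete on a Hotelling line with transport cost $t$. The first premium content on a platform adds $\alpha\ge0$ to consumer utility and the second adds $\beta>0$, with $\alpha+\beta<3t$. Each of two providers earns $r$ per viewer and has bargaining power $\lambda$. Each takes the other's licenses as given.

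Suppose that the rival's content is on both platforms. A provider then faces

$$\pi_i(\{i\})=\frac{(3t+\beta)^2}{18t},\qquad\pi_i(\{j\})=\frac{(3t-\beta)^2}{18t},\qquad\pi_i(\emptyset)=\pi_i(N)=\frac t2$$

for $j\ne i$, with $u(\emptyset)=0$, $u(\{i\})=r(3t+\beta)/(6t)$ and $u(N)=r$. For both platforms,

$$m=\frac{3r(3t-\beta)-2\beta^2}{18t},\qquad s=\frac{3r(3t-\beta)+6t\beta-\beta^2}{18t}.$$

Our assumptions hold when $m>0$. By Theorem 1, non-exclusive provision is a best response if and only if $2(1-\lambda)s\le m$, that is,

$$\lambda\ge\lambda^*(\beta,r)\equiv1-\frac m{2s}=\frac{3r(3t-\beta)+12t\beta}{6r(3t-\beta)+12t\beta-2\beta^2}.$$

Put $K=3r(3t-\beta)/\beta$, so that $m/s=(K-2\beta)/(K+6t-\beta)$. This ratio increases in $K$ and, for given $K$, decreases in $\beta$. Hence $\lambda^*$ increases in $\beta$ and decreases in $r$. The derivative of $m/s$ with respect to $t$ has the sign of $27r\beta^2+12\beta^3$, so $\lambda^*$ decreases in $t$.

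A monopolist that licenses both contents as one package faces the same problem with $(\beta,r)$ replaced by $(\alpha+\beta,2r)$. If $\alpha\ge\beta$, this raises the content value and lowers $K$. If $\alpha=0$, it only doubles $K$. We conclude:

**Proposition 3.** *Assume that $3r(3t-\beta)>2\beta^2$.*

*(i) Non-exclusive provision by both providers is a mutual best response among all policies if and only if $\lambda\ge\lambda^*(\beta,r)$. This threshold lies in $(1/2,1)$, increases in $\beta$, and decreases in $t$ and $r$.*

*(ii) Assume also that $3r(3t-\alpha-\beta)>(\alpha+\beta)^2$. The threshold for a monopolist selling the package is $\lambda^*(\alpha+\beta,2r)$. It is above $\lambda^*(\beta,r)$ if $\alpha\ge\beta$, and below it if $\alpha=0$.*

Part (i) confirms Yoon's comparative statics for this threshold. He also argues, by comparing his results with those of Stennek (2014), that upstream competition promotes exclusivity. Part (ii) makes the comparison under one bargaining protocol. When the contents are substitutes or independent, competition enlarges the range of $\lambda$ over which non-exclusive provision can be sustained.

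### 5-2. Vertical integration

Suppose that the provider merges with platform $j$, which carries the content in full, and that the other bargaining powers are unchanged. The merged firm sells to $N-j$ and has revenue $u(S+j)+\pi_j(S+j)$. Each remaining $m_k$ is unchanged, while $s_k$ becomes

$$s_k+\pi_j(N)-\pi_j(N-k)\le s_k.$$

Thus the merger removes $w_j$ from (12) and weakly lowers every other $w_k$, so $d^*$ weakly falls.

It remains to check that (12) still describes the optimum. If $n=2$, one buyer remains. The merged firm gains the share $\lambda_k$ of the net bilateral surplus, so a full license at no cost is optimal. If $n\ge3$ and harm is proportional, then (1), (A1) and (A2) carry over directly. So does (A3), since the provider's revenue before and after the merger is a positive multiple of $W$ plus an additive function and a constant. Hence:

**Proposition 4.** *Suppose that the assumptions of Theorem 1 hold before the merger and that (A4) holds after it. Then vertical integration weakly shortens the window $\tau_k(d^*)$ of every independent platform. If non-exclusive provision is optimal before the merger, it remains optimal.*

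An independent provider can collect from the early signers part of what they gain when a rival is delayed. Integration removes one platform from the bargaining and reduces the bilateral surplus of the others, so there is less rent for a window to extract. This extends to many platforms Yoon's finding that integration reduces exclusivity.

## 6. Conclusion

We have determined the value of exclusivity to a provider that can commit to license terms but must bargain over fees. Under (A1)–(A4), with two platforms or proportional harm, the provider should either license everyone in full or put a window on the last signer. The windows equalize the industry's loss across platforms, up to the limit set by outright exclusion.

The analysis has several limits. It concerns stationary equilibria with patient firms, and it assumes that each platform signs once and that profits are additive across the parts of a license. We have not solved the case in which exclusivity itself raises industry profit, nor a game in which several providers bargain at the same time. With lump-sum fees, three or more platforms and non-proportional harm, we have given a sufficient condition for exclusivity and shown that the formula of Theorem 1 can fail. The exact optimum in that case remains open.

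## Appendix A: The proof of Lemma 1

Fix $\delta$ and a node $h$, and write $y=y(h)$. Until we take limits, $V$, $U_k$, $x$ and $p_e$ refer to this $\delta$. Continuation values are measured after a period's bargaining and before its profits accrue. Payoffs at the start of a period have the same limits.

The gain from signing edge $e$ is

$$G_e=V(h_e)+U_{i(e)}(h_e)-c(e)-V(h)-U_{i(e)}(h).$$

In any negotiation, the responder is held to its disagreement payoff. The proposer takes the largest available gain if it is positive, and no edge with a negative gain is signed. Let $\Gamma=\max\{0,\max_e\lambda_{i(e)}G_e\}$. Since the provider chooses its partner, $p_e>0$ implies $\lambda_{i(e)}G_e=\Gamma$, and $\sum_ep_e=1$ if $\Gamma>0$. The values satisfy

$$V(h)=(1-\delta)u(y)+\delta\Big[V(h)+\sum_ep_e\lambda_{i(e)}G_e\Big],\tag{13}$$

$$U_k(h)=(1-\delta)\pi_k(y)+\delta\Big[U_k(h)+\sum_{i(e)=k}p_e\mu_kG_e+\sum_{i(e)\ne k}p_e\big(U_k(h_e)-U_k(h)\big)\Big].\tag{14}$$

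Conversely, a solution of these conditions at all nodes defines an equilibrium by the one-shot deviation principle.

For existence, work backward through the tree. Given the values at the successors of $h$, consider the following correspondence on $(p,V(h),U(h))$. It updates the values by the right sides of (13) and (14). It updates $p$ to any distribution over the maximizers of $\lambda_{i(e)}G_e$, where waiting counts as an option with gain zero. If all current values are at most $M$ in absolute value, each bracket is at most $M$ plus a constant in absolute value. A sufficiently large box is therefore mapped into itself, and Kakutani's theorem gives a solution.

The provider can wait forever, so $V(h)\ge u(y)$. Each platform can avoid paying any positive fee, so $U_k(h)\ge\min_S\pi_k(S)$. A signer makes no further payments, and fees cancel in the sum of all payoffs. These facts give the uniform bound and part (a).

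By (13), $\delta\Gamma=(1-\delta)(V(h)-u(y))$. Hence $\Gamma\to0$, which gives part (b).

If $V(h)-u(y)$ has a positive limit, then $\Gamma>0$ and $\sum_ep_e=1$ for $\delta$ near one. In that case $x(h)=(1-\delta)y+\delta\sum_ep_ex(h_e)$, which gives part (d).

For part (c), let $P$ be the probability that $k$ signs and $P'$ the probability that another platform signs. Substituting for $\Gamma$ in (14) gives

$$(1-\delta+\delta P')U_k(h)=(1-\delta)\Big[\pi_k(y)+P\frac{\mu_k}{\lambda_k}\big(V(h)-u(y)\big)\Big]+\delta\sum_{i(e)\ne k}p_eU_k(h_e).$$

Thus $U_k(h)$ is a convex combination of the bracket and the payoffs after active edges of other platforms. If $P'$ has a positive limit, the weight on the bracket vanishes. If $P'\to0$, then either $V(h)-u(y)\to0$ or, by part (d), $P\to1$. In both cases the bracket converges to $\nu_k(h)$. This proves part (c).

## Appendix B: The analysis of indexed fees

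With indexed fees, a signer's profit net of remittances is zero. The provider's profit at node $h$ is

$$\tilde u(h)=W(y(h))-\sum_{j\notin S(h)}\pi_j(y(h)).$$

Appendix A applies to these profits without change. Lemma 1 therefore holds with $\tilde u(h)$ in place of $u(y(h))$, including in the definition of $\nu_k$, and with $U_j(h)=0$ for signers. Throughout this appendix, $\rho_k$ and $F$ are defined with $m_k$ in place of $s_k$.

(1) The upper bound:

Define $H$ as in Section 3-2. Let $d\ge0$ be the smallest number with $\nu_k(h)\ge\rho_k(d)$ for all $h\in H$ and $k\notin S(h)$. As before, $U_k(h)\ge\rho_k(d)$ at these nodes. If $d=0$, Lemma 1(a) at the root gives $V_0\le F(0)$.

Otherwise, there are $h\in H$ and $k\notin S=S(h)$ with $\nu_k(h)=\rho_k(d)$ and $d\le m_k$. Then $V(h)\le\tilde u(h)+\lambda_k(m_k-d)$. The assumptions give $\tilde u(h)\le W(N)-\sum_{j\notin S}(m_j+\phi_j)$. Adding the equalities in Lemma 1(b) along the path to $h$, we obtain

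$$V_0\le W(N)-\sum_{j\in S}\rho_j(d)-\sum_{j\notin S}(m_j+\phi_j)+\lambda_k(m_k-d).$$

Now $m_j+\phi_j\ge\rho_j(d)$ for all $j$, and $m_k+\phi_k-\lambda_k(m_k-d)=\rho_k(d)+d$. Hence $V_0\le F(d)$.

(2) The standby policy:

Take $d\in(0,\max_km_k]$, a standby with $m_b\ge d$, and the windows $\tau_k=\tau_k(d)$. In rule (iii), use the cost $c_k=d-\tau_km_k+\varepsilon$, where $0<\varepsilon<\min_j\mu_j\tau_jm_j$. Redefine

$$V^\circ(R)=W(x^b)-\sum_{j\in R}\hat\rho_j.$$

In Step 1 of Section 3-3, the surplus is now $(1-\tau_k)m_k$. The last platform receives $\rho_k$ and the provider receives $W(x^k)-\rho_k$. With the induction hypothesis and the choice of $c_k$, this gives (10). For $|R|\ge2$ and $S=N\setminus R$,

$$\begin{aligned}
V^\circ(R)-\tilde u(h)&=W(x^b)-W(S)+\sum_{j\in R}\big(\pi_j(S)-\hat\rho_j\big)\\
&\ge\sum_{j\in R}\lambda_j(1-\tau_j)m_j+\sum_{j\in R-b}(\tau_jm_j-\varepsilon).
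\end{aligned}$$

This is (8) with $m_j$ in place of $s_j$, and it implies (9). For $k\in R-b$, the same estimates give

$$V^\circ(R)+\hat\rho_k-\tilde u(h)-\pi_k(S)=W(x^b)-W(S)+\sum_{j\in R-k}\big(\pi_j(S)-\hat\rho_j\big)\ge m_k>0.$$

This contradicts the analogue of (11), so there is no delay. Steps 4 and 5 are unchanged, and the provider receives $F(d)-(n-1)\varepsilon$ in every limit equilibrium.

Setting the windows and $\varepsilon$ to zero, as at the end of Section 3-3, shows that non-exclusive provision yields $F(0)$. Finally, $F$ is concave, is maximized in $[0,\max_km_k]$, and has right derivative $\sum_k\mu_k-1$ at zero. Theorem 3 follows.
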